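# On Positive Spatial Conjunction and Inductive Definitions in Guarded Role Logic over Finite Heaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuncak and Rinard added spatial conjunction to role logic for formulas of quantifier depth one, and later showed that depth two leads to undecidability. We show that the bound on depth can be removed under two other restrictions: counting ranges over the neighbors of an object, and spatial conjunctions beyond depth one occur positively. Satisfiability over finite heaps is then decidable and Tower-complete. The logic includes inverse fields, least and greatest fixpoints over sets of objects, and attributes that hold ordered keys or sets (without cardinalities). Fixpoints and positive spatial conjunctions may be nested arbitrarily. Dropping either restriction makes the problem undecidable.

The proof reduces satisfiability to an infinite system of linear equations with finitely many unknowns up to symmetry, each occurring in finitely many equations. We give a duality theorem and a decision procedure for the nonnegative, finitely supported solutions of such systems. It applies whenever the symmetry group is effectively presented, oligomorphic and extremely amenable.

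**Keywords:** Spatial Conjunction, Role Logic, Shape Analysis, Finite Satisfiability, Fixpoints, Orbit-Finite Linear Programming

## 1 Introduction

In [1], Kuncak and Rinard describe heap objects by *generalized records*, which are formulas of role logic that list the outgoing and incoming references of an object. Records are concatenated by the spatial conjunction $\circledast$, which splits the relations of the heap into two parts. The main result of [1] eliminates $\circledast$ when its arguments have quantifier depth one.

Two features that shape analysis needs remain largely outside that result. Spatial conjunction of deeper formulas, which states the disjointness of whole data structures, is handled only outside all quantifiers and negations [1, Section 8.2]. Inductive definitions, which express the acyclicity constraints of role analysis [3], receive only a translation into second-order logic. The sequel [2] proves undecidability at depth two and views this as a justification of the bound on depth.

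**Replacing the bound on depth.** We show that depth is harmless in the absence of two other features. One is counting over the entire heap, as opposed to the neighbors of an object. The other is negation of a deep spatial conjunction. Records and role constraints use neither. Without them, spatial conjunction can be nested with counting and with inductive definitions, and satisfiability over finite heaps is decidable.

**Sources of difficulty.** A spatial conjunction at the top of a formula can be removed by naming the two parts of the heap. Below a quantifier, every object chooses its own split, so the number of splits is unbounded. Inside an inductive definition, the splits must also be chosen in a well-founded order. Finally, heaps are finite, and the logic has satisfiable formulas with no finite model. Unravelling a model into a tree therefore does not decide the problem.

**Splits as data.** We store all the splits in a single annotation of the heap. Each edge carries the *set* of splits that assign it to the left part. We draw these sets from an ordered atomless Boolean algebra, and use its order for the stages of inductive definitions. Counting the annotated objects gives an infinite linear program. We solve it using the Ramsey property of the annotations.

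**Contributions.**

1. We prove that satisfiability over finite heaps is decidable, and Tower-complete, for guarded role logic with positive spatial conjunction, monadic fixpoints, and key- or set-valued attributes (Theorem 2).
2. We give a duality theorem and an algorithm for orbit-finite linear programs with finite columns, over every domain in the sense of Definition 6 (Theorem 17). Published algorithms that we know of treat data with equality only [24], or ordered data with one value per equation [25].
3. We show that one negated deep spatial conjunction, or one unguarded uniqueness assertion, gives undecidability (Theorem 20).

**Outline.** Section 2 defines the logic. Section 3 introduces data domains. Section 4 translates formulas into automata that run on heaps, and Section 5 decides their emptiness. Section 6 gives the lower bounds. Section 7 contains two further remarks, Section 8 discusses related work, and Section 9 concludes. The Appendix contains the proofs.

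## 2 Guarded Role Logic with Spatial Conjunction

A language has finitely many unary predicates $A$, fields (binary relations) $f$, and attributes. The attributes take values in a *data domain* $D_0$, defined in Section 3. The main examples are rational keys compared by $<$, and sets compared by equations over $\cup$, $\cap$ and complement.

A *heap* $e$ consists of a finite nonempty set $O$ of objects, interpretations of the predicates and fields, and a tuple $\mathit{val}(o)$ of attribute values for each object $o$. An object $p$ is a *neighbor* of $o$ if some field contains $(o,p)$ or $(p,o)$.

As in [1, Section 8.1], each predicate and field is declared splittable or non-splittable. A *split* of $e$ is a pair $e_1,e_2$ of heaps that partition every splittable relation of $e$ and otherwise agree with $e$. Recursion variables $X$ denote sets of objects and are non-splittable, as in the translation of [1, Section 8.2].

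$$
\begin{array}{rcl}
F&::=&A\mid X\mid t_1\mid\neg F\mid F\wedge F\mid \mathsf{card}^{\ge k}R\mid [[F]]\mid\mu X.F\mid F\circledast F\\
R&::=&f\mid{\sim}f\mid\mathsf{id}\mid t_2\mid F\mid\neg R\mid R\wedge R
\end{array}
$$

| Formula | Holds at the object $o$ of $e$ when |
|---|---|
| $A$, $X$ | $o$ belongs to the set |
| $t_1$ | $\mathit{val}(o)$ passes the data test $t_1$ |
| $\mathsf{card}^{\ge k}R$ | $R$ holds at $(o,p)$ for at least $k$ neighbors $p$ of $o$ |
| $[[F]]$ | $F$ holds at every object |
| $\mu X.F$ | $o$ is in the least fixpoint of $U\mapsto\lVert F\rVert_{e[X:=U]}$ |
| $F_1\circledast F_2$ | for some split $e_1,e_2$ of $e$, each $F_i$ holds at $o$ in $e_i$ |

| Formula | Holds at the pair $(o,p)$ when |
|---|---|
| $f$, ${\sim}f$, $\mathsf{id}$ | $(o,p)\in f$, $(p,o)\in f$, $o=p$, respectively |
| $t_2$ | $(\mathit{val}(o),\mathit{val}(p))$ passes the data test $t_2$ |
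| $F$ | $F$ holds at $p$ |

**Fig. 1.** Syntax and Semantics of Guarded Role Logic

Figure 1 presents the logic. We write $\lVert F\rVert_e$ for the set of objects at which $F$ holds. In $\mu X.F$, every occurrence of $X$ must be under an even number of negations in $F$. We use the usual abbreviations $\vee$, $\Rightarrow$, $\mathsf{true}$, $\mathsf{card}^{=k}$, $\mathsf{card}^{\le k}$, together with

$$
\begin{array}{lll}
\langle R\rangle F\equiv\mathsf{card}^{\ge1}(R\wedge F),&
[R]\equiv\neg\mathsf{card}^{\ge1}\neg R,&
\langle\!\langle F\rangle\!\rangle\equiv\neg[[\neg F]],\\[2pt]
\langle R^*\rangle F\equiv\mu X.\,F\vee\langle R\rangle X,&
\nu X.F\equiv\neg\mu X.\neg F[X:=\neg X].
\end{array}
$$

A formula is *finitely satisfiable* if it holds at some object of some heap.

**Definition 1.** A formula has *depth one* if it contains no $\mu$, no $[[\cdot]]$, and no $\mathsf{card}$ inside another $\mathsf{card}$. A subformula $F_1\circledast F_2$ is *deep* if it does not have depth one. A formula is *positive* if each deep spatial conjunction in it is under an even number of negations.

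**Theorem 2.** *For every data domain in the sense of Definition 6, finite satisfiability of positive formulas of guarded role logic is decidable. If the domain has an elementary-time presentation, as keys and sets do, the problem is Tower-complete.*

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions [8]. Theorem 2 also decides whether $F$ entails $F'$ over finite heaps, whenever $F$ and $\neg F'$ are positive.

**Example 3 (Role constraints).** The records, inverse records and identities of [1, Sections 5 and 6] are guarded and have depth one. The formula

$$[[\,\mu X.\,\nu Z.\,[R\Rightarrow (A\wedge X)\vee(\neg A\wedge Z)]\,]]$$

says that no $R$-path visits $A$ infinitely often. In a finite heap, this means that no $A$-object lies on an $R$-cycle, which is the acyclicity constraint of [3]. None of these formulas contains a deep conjunction, so they may appear on either side of an entailment.

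**Example 4 (Persistent trees).** Suppose that objects satisfying the non-splittable predicate $\mathit{Leaf}$ have no outgoing edges, and that all other objects have one $l$-edge and one $r$-edge. Let $l,r$ be splittable, and put $\mathit{Full}\equiv\mu X.\,\mathit{Leaf}\vee(\langle l\rangle X\wedge\langle r\rangle X)$. The positive formula

$$[[\,\mathit{Leaf}\vee(\langle l\rangle\mathit{Full}\circledast\langle r\rangle\mathit{Full})\,]]$$

says that below each inner object, the left and right structures are acyclic and share no edge. Different versions of a tree may still share subtrees, so there is no bound on the number of incoming references.

**Example 5 (Attributes).** In a test on $(o,p)$, let a prime mark the attributes of $o$. Then $[\mathit{next}\Rightarrow\mathit{key}'<\mathit{key}]$ specifies a sorted list. With set-valued attributes, the formula

$$(\mathit{own}=a\cup b)\wedge(a\cap b=\emptyset)\wedge[l\Rightarrow a'=\mathit{own}]\wedge[r\Rightarrow b'=\mathit{own}]$$

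says that an object divides its permissions between its children.

## 3 Data Domains

We give a permutation group the topology of pointwise convergence, in which stabilizers of finite tuples are open. A topological group is *extremely amenable* if each of its continuous actions on a nonempty compact Hausdorff space has a fixed point. This is the topological form of the Ramsey property [5].

**Definition 6.** A *domain* is a countable nonempty set $D$ with a group $G$ of permutations of $D$ such that:

1. $G$ is *oligomorphic*: it has finitely many orbits on each $D^n$;
2. $G$ is extremely amenable;
3. there is an algorithm, the *presentation*, that lists one code for each orbit of $D^n$ and that, from the code of the orbit of $(d_1,\dots,d_n)$ and indices $i_1,\dots,i_m$, computes the code of the orbit of $(d_{i_1},\dots,d_{i_m})$.

A $G$-invariant relation is a finite union of orbits. The presentation lets us compute every relation that is first-order definable from given invariant relations and equality. The data tests of Figure 1 are arbitrary invariant relations.

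An order on a finite Boolean algebra is *natural* if $b<c$ holds exactly when the largest atom of the symmetric difference of $b$ and $c$ lies in $c$. We use three published results.

**Fact 7.**

1. (Pestov [4]) $\mathrm{Aut}(\mathbb Q,<)$ is extremely amenable.
2. (Kechris, Pestov and Todorcevic [5, Section 6]) The countable atomless Boolean algebra $\mathbb B$ has a linear order with the following properties. The order is natural on every finite subalgebra. Every isomorphism between finite ordered subalgebras extends to an element of $K=\mathrm{Aut}(\mathbb B,<)$. The group $K$ is extremely amenable.
3. (Bodirsky, Pinsker and Tsankov [6]) An open subgroup of an extremely amenable group is extremely amenable.

Thus $(\mathbb Q,<)$ is a domain. So is every finite nonempty set with the trivial group.

**Lemma 8.** *Let $(D,G)$ and $(D',G')$ be domains. Then $D\times D'$ and $D\uplus D'$ are domains under $G\times G'$, each $D^k$ is a domain under $G$, and $D$ is a domain under the stabilizer of any finite tuple.*

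**Ordered powers.** The next construction packs a finite sequence of annotations into one annotation. View $\mathbb B$ as the algebra of clopen subsets of the Cantor space $T$. Let $D^+$ be the set of locally constant maps $T\to D$. Let $G^+$ consist of the permutations

$$g\ \longmapsto\ \bigl(t\mapsto\gamma(t)\,g(\kappa^{-1}t)\bigr),$$

where $\kappa\in K$ and $\gamma:T\to G$ is locally constant.

For a tuple $\bar g\in(D^+)^n$ and an orbit $\omega$ of $D^n$, let $T_\omega=\{t\mid\bar g(t)\in\omega\}$. The *profile* of $\bar g$ is the list of those $\omega$ for which $T_\omega\ne\emptyset$, in decreasing order of $T_\omega$.

**Lemma 9.** *The pair $(D^+,G^+)$ is a domain. Profiles identify its orbits on $n$-tuples with the nonempty repetition-free lists of orbits of $D^n$. If $\bar g$ is constant on each cell of a clopen partition $T_1>\dots>T_m$, its profile is obtained by listing the orbits of its values on $T_1,\dots,T_m$ and keeping first occurrences.*

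In particular, $\mathbb B=\{0,1\}^+$ is a domain, and we use it for set-valued attributes. A finite subset of $\mathbb B$ generates a finite subalgebra, and every nontrivial finite Boolean algebra embeds in $\mathbb B$. Satisfiability over $\mathbb B$ is therefore satisfiability by subsets of some finite nonempty universe.

## 4 Translating Formulas into Heap Automata

**Frames.** A *frame* is a finite nonempty connected simple undirected graph, with an ordering of the adjacent vertices at each vertex. We call its edges *links*. A *framed heap* is a frame together with unary and binary relations on its vertices, such that every related pair of distinct objects is linked.

A link need not carry any field. Hence every heap can be placed on a complete frame, and both parts of a split live on the frame of the whole heap.

In this section, $\mathsf{card}$ counts over the object itself and the objects linked to it. We recover the meaning of Figure 1 by conjoining the guard $\bigvee_f(f\vee{\sim}f)$ to each counted formula. We also replace each data test by a fresh non-splittable relation symbol, which does not occur in the guard. Lemma 11(4) will restore the meaning of these symbols.

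Write $\mathrm{tp}(o)$ and $\mathrm{tp}(o,p)$ for the complete atomic types of an object and of a pair of distinct objects. If $\tau=\mathrm{tp}(o,p)$, let $\tau^{-1}=\mathrm{tp}(p,o)$.

**Definition 10.** A *heap automaton* consists of a domain $D$ and invariant relations

- $I_\alpha\subseteq D$ for each object type $\alpha$,
- $\Delta_\tau\subseteq D^4$ for each pair type $\tau$,
- $\mathit{Fin}\subseteq D$.

A *run* on a framed heap assigns a message $m_{op}\in D$ to each ordered linked pair. It also assigns states $q_{o,0},\dots,q_{o,n}\in D$ to each object $o$, where $p_1,\dots,p_n$ are the objects linked to $o$, in order. We require

$$q_{o,0}\in I_{\mathrm{tp}(o)},\qquad (q_{o,j-1},m_{op_j},m_{p_jo},q_{o,j})\in\Delta_{\mathrm{tp}(o,p_j)},\qquad q_{o,n}\in\mathit{Fin}.$$

The automaton *accepts* the framed heaps on which it has a run. A class of framed heaps is *regular* if it is the class accepted by some automaton.

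All the closure properties below are effective.

**Lemma 11.**

1. *Regular classes are closed under intersection, renaming of symbols, and addition of unconstrained symbols.*
2. *Regular classes are closed under forgetting symbols, that is, under existential quantification of relations on the frame.*
3. *If $\Phi$ has depth one, the class of framed heaps in which every object satisfies $\Phi$ is regular.*
4. *Fix a domain $D$, and associate invariant unary or binary relations on $D$ with some of the symbols. Consider the framed heaps that admit a map $O\to D$ under which these symbols denote the associated relations, on all objects and on all equal or linked pairs. This class is regular.*

The next lemma is the main step of the translation. It handles spatial conjunction and least fixpoints together. Think of $N_i$ as the premises and of $P_i$ as the conclusions of the $i$-th step of a derivation.

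**Lemma 12 (Derivations).** *Let $\mathcal C$ be a regular class of framed heaps $(e,P,N)$ with two distinguished unary predicates. Let $\mathcal C^+$ consist of the framed heaps $(e,Y)$ for which there exist $m\ge1$ and sets $P_i,N_i$ such that, on the same frame,*

$$(e,P_i,N_i)\in\mathcal C\quad\text{and}\quad N_i\subseteq\bigcup_{j<i}P_j\quad(1\le i\le m),\qquad Y\subseteq\bigcup_{j\le m}P_j.$$

*Then $\mathcal C^+$ is regular.*

**Proposition 13.** *For every positive formula $F$, we can compute an automaton for the class $\mathcal C_F$ of framed heaps $(e,Y)$ with $Y\subseteq\lVert F\rVert_e$.*

## 5 Deciding Emptiness

**Approach.** A run can be cut into transitions. Conversely, a finite multiset of transitions can be assembled into a run if its states and messages balance. The balance conditions are linear equations, with one unknown for each transition. There are infinitely many unknowns, but they form finitely many orbits.

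### 5.1 Linear Programs over a Domain

A *system* over a domain $(D,G)$ has invariant sets $\mathit{Col}$ and $\mathit{Row}$ of tuples over $D$, of bounded length. Let $V$ be the rational vector space with basis $\mathit{Row}$. Each column $x\in\mathit{Col}$ has a vector

$$a(x)=\sum_{j=1}^{s}c_j(x)\cdot p_j(x)\ \in V,$$

where the functions $c_j:\mathit{Col}\to\mathbb Z$ are constant on orbits and the maps $p_j:\mathit{Col}\to\mathit{Row}$ commute with $G$.

A *solution* is a function $v:\mathit{Col}\to\mathbb Q_{\ge0}$, zero at all but finitely many columns, such that $\sum_xv(x)a(x)=0$. A column is *live* if some solution is positive on it, and *dead* otherwise. We extend functions $y:\mathit{Row}\to\mathbb R$ linearly to $V$.

**Example 14.** Over $(\mathbb Q,<)$, take a column for each pair $r<s$, with entry $-1$ in row $r$ and entry $1$ in row $s$. Every column is dead, as the largest $s$ used by a nonzero solution would be unbalanced. Yet every invariant $y$ vanishes on every column. So the classical Farkas certificate cannot be chosen invariant.

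The argument in the example first selects a largest column, and then uses a function that depends on that column. This form of argument turns out to be complete. Let $G_x$ be the stabilizer of the tuple $x$.

**Definition 15.** A *certificate* consists of an invariant total preorder $\preceq$ on $\mathit{Col}$ and an invariant upward-closed set $U\subseteq\mathit{Col}$ with the following property. For each $x\in U$ there is a function $y_x:\mathit{Row}\to\mathbb R$, constant on $G_x$-orbits, such that

$$y_x(a(z))=0\ \text{ if }z\prec x,\qquad y_x(a(z))>0\ \text{ if }z\preceq x\preceq z.\tag{1}$$

To construct a certificate, we find an invariant total preorder on $V$ in which all columns are nonnegative and the dead ones are strictly positive. We then compare columns by order of magnitude. Each order of magnitude gives a linear functional on a subspace, which the next lemma extends to $V$.

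**Lemma 16.** *Let $W\subseteq V$ be a $G_x$-invariant subspace, and let $\varphi:W\to\mathbb R$ be $\mathbb Q$-linear and $G_x$-invariant. Then some $y:\mathit{Row}\to\mathbb R$ that is constant on $G_x$-orbits agrees with $\varphi$ on $W$.*

**Theorem 17 (Duality).** *In a system over a domain, a column is dead if and only if it belongs to the set $U$ of some certificate. The set of dead columns is computable.*

### 5.2 The System of an Automaton

Figure 2 gives the system of a heap automaton with domain $D$. It is a system over the disjoint union of $D$, $\mathbb Q$ and a finite set of tags. The rows are $S(\alpha,q,r)$ and $M(\tau,m,m')$, where $q,m,m'\in D$ and $r\in\mathbb Q$. The time stamps $r$ prevent transitions from forming cycles that belong to no object.

| Column | Condition | Vector |
|---|---|---|
| $\mathit{start}(\alpha,q,r)$ | $q\in I_\alpha$ | $S(\alpha,q,r)$ |
| $\mathit{step}(\tau,q,m,m',q',r,r')$ | $(q,m,m',q')\in\Delta_\tau$ and $r<r'$ | $S(\alpha,q',r')-S(\alpha,q,r)+M(\tau,m,m')$ |
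| $\mathit{stop}(\alpha,q,r)$ | $q\in\mathit{Fin}$ | $-S(\alpha,q,r)$ |
| $\mathit{link}(\tau,m,m')$ | none | $-M(\tau,m,m')-M(\tau^{-1},m',m)$ |

**Fig. 2.** The System of a Heap Automaton. In a $\mathit{step}$ column, $\alpha$ is the type that $\tau$ gives to its first object.

**Proposition 18.** *A heap automaton accepts some framed heap if and only if some $\mathit{start}$ column of its system is live.*

Proposition 13, Theorem 17 and Proposition 18 together give the decision procedure of Theorem 2.

## 6 Limits of the Result

The procedure takes an ordered power for each least fixpoint and each deep spatial conjunction, so its cost is non-elementary. This cannot be avoided. Both results of this section hold without attributes and with all predicates and fields splittable, which is the semantics of [1, Section 3].

**Proposition 19.** *Finite satisfiability of positive formulas is Tower-hard.*

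**Theorem 20.** *Finite satisfiability is undecidable for fixpoint-free formulas with a single occurrence of $\circledast$, in each of the following cases:*

1. *the formula is guarded, and the occurrence is negative;*
2. *the formula is guarded and positive, and it is conjoined with the unguarded assertion that exactly one object satisfies a given predicate.*

## 7 Further Remarks

### 7.1 Naming the Current Object

Let $\mathsf{this}\,A.\,F$ hold at $o$ if $F$ holds at $o$ when the non-splittable predicate $A$ denotes $\{o\}$. Then $\mathsf{this}\,A.\,\neg\langle R\rangle\langle R^*\rangle A$ expresses acyclicity as a property of one object, which is how it appears in [1, Section 6].

Theorem 2 remains true with this construct, provided that it occurs only positively and that $A$ occurs only negatively in $F$. To see this, apply Lemma 12 to the class of those $(e,P,\emptyset)$ with $P\subseteq\lVert F\rVert_{e[A:=P]}$. Since $F$ is antitone in $A$, every element of such a set $P$ satisfies $\mathsf{this}\,A.\,F$. Conversely, if $o$ satisfies that formula, then $P=\{o\}$ qualifies.

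### 7.2 Systems with a Right-Hand Side

Theorem 17 also decides whether a given $b\in V$ is a finite nonnegative combination of columns. Pass to the stabilizer of the finitely many values that occur in $b$, which gives a domain by Lemma 8. Then add a column with vector $-b$ and test whether it is live.

## 8 Further Related Work

Linear inequalities are the standard tool for finite models of guarded logics with counting [10, 11], and Figure 2 is an orbit-finite version of that method. Finite satisfiability with fixpoints and inverses, but without counting, was decided by Bojańczyk [12] and by Bárány and Bojańczyk [13]. Results for two-variable logics with orders or successors [14, 15], and for dynamic logic with loops [16], are incomparable with ours. None of these logics has spatial conjunction. Our attributes correspond to the concrete domains of description logics, which [17, 18] treat over unrestricted models.

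Splitting the edges of a graph is also the composition operation of the graph logic of [19]. In separation logic, inductive predicates range over subheaps as well as objects, and the decidable fragment of [20] relies on bounded tree width. Our fixpoints range over sets of objects and do not cover such predicates. On the other hand, we place no restriction on tree width.

The lower bounds use known ideas. Simulating variables by splitting off marks comes from [2]. Theorem 20(1) is related to the undecidability of sabotage logic [21], and Theorem 20(2) uses the spy-point technique of [22].

At each object, a heap automaton runs an orbit-finite word automaton in the sense of [23]. Boolean powers are a classical construction. What we need from them is Lemma 9, together with the observation that the order in Fact 7(2) can record the stages of an induction.

Ghosh, Hofman and Lasota [24] decide orbit-finite linear programming for data with equality, and ask about richer data. Their systems may have infinite columns, which ours do not. Hofman and Lasota [25] treat ordered data with one value per equation. Linear equations without sign constraints are solved over richer data in [26, 27], and Evans [28] treats them over Ramsey structures. Lemma 16 is a statement of that kind, and we do not claim it as new. The use of extreme amenability to obtain invariant witnesses for algorithms goes back to [6, 29]. Bukh and Matoušek [30] combine Ramsey arguments with orders of magnitude to decide statements about real sequences.

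## 9 Conclusions

In guarded role logic, positive spatial conjunction needs no bound on quantifier depth. It can be combined with records, inverse records, monadic inductive definitions and data attributes, and satisfiability over finite heaps stays decidable. The logic cannot name unique objects or negate deep conjunctions, and Theorem 20 shows that it cannot be extended freely in either direction. The two tools behind the result, ordered powers and the duality theorem, do not depend on role logic and may apply to other finite-model problems.

## A Appendix: Correctness of the Decision Procedure and the Lower Bounds

**Lemma 8.** *Domains are closed under products, disjoint unions, finite powers and passing to stabilizers.*

*Proof.* An orbit of $(D\times D')^n$ is a pair of orbits. An orbit of $(D\uplus D')^n$ is a division of the positions between $D$ and $D'$, together with a pair of orbits. If $G\times G'$ acts continuously on a nonempty compact space, the fixed points of $G$ form a nonempty compact set. The group $G'$ preserves this set, so it has a fixed point there.

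The claim for $D^k$ is immediate.

The orbits of the stabilizer of $\bar d$ on $D^n$ correspond to the $G$-orbits of tuples $(\bar d,\bar c)$ with $\bar c\in D^n$. The stabilizer is open, so Fact 7(3) applies. ∎

**Lemma 9.** *The ordered power is a domain, and its orbits are given by profiles.*

*Proof.* A locally constant map on $T$ has finitely many values, so $D^+$ is countable. Any finitely many such maps are constant on the cells of one finite clopen partition.

Suppose that $\bar g$ is constant on the cells $T_1>\dots>T_m$. The sets $T_\omega$ are pairwise disjoint unions of cells. The order is natural, so these sets compare as their largest cells do. This proves the description of the profile by first occurrences. Since $T$ has clopen partitions of every finite size, every nonempty repetition-free list is a profile.

The group $G^+$ preserves profiles, because $\gamma(t)$ preserves orbits and $\kappa$ preserves the order. Conversely, let $\bar g$ and $\bar h$ have the same profile. By Fact 7(2), some $\kappa\in K$ maps each set $T_\omega$ of $\bar g$ to the corresponding set of $\bar h$. Then $\bar g(\kappa^{-1}t)$ and $\bar h(t)$ lie in the same $G$-orbit for every $t$. Take a clopen partition on which both tuples are constant, and on each cell choose an element of $G$ that maps the first to the second. This defines $\gamma$, so $\bar g$ and $\bar h$ lie in the same $G^+$-orbit.

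Hence $G^+$ is oligomorphic. To select coordinates from a profile, select them in each entry and keep first occurrences. This gives the presentation.

Now let $G^+$ act continuously on a nonempty compact space $Z$. For a clopen partition $\mathcal P$, the maps $\gamma$ that are constant on its cells form a finite power of $G$. This power is extremely amenable by Lemma 8. It maps continuously into $G^+$, since each $g\in D^+$ has finitely many values. Its fixed set $Z_{\mathcal P}$ is therefore nonempty and compact.

Partitions have common refinements, so $Z'=\bigcap_{\mathcal P}Z_{\mathcal P}$ is nonempty and compact. The group $K$ normalizes the group of all $\gamma$, so it preserves $Z'$. It also maps continuously into $G^+$, since $\kappa$ fixes $g$ whenever it fixes the finitely many level sets of $g$. By Fact 7(2), $K$ has a fixed point in $Z'$. That point is fixed by $G^+$. ∎

**Lemma 11.** *Regular classes have the four listed properties.*

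*Proof.* (1) For intersection, run the two automata side by side over the product of their domains. Renaming and adding symbols only change how types index $I$ and $\Delta$.

(2) Multiply the domain by the finite set of object types and pair types of the larger language. The initial state of $o$ guesses an extension of $\mathrm{tp}(o)$, and the later states of $o$ keep it. The message $m_{op}$ guesses an extension $\tau$ of $\mathrm{tp}(o,p)$. The transition checks that $\tau$ agrees with the guess for $o$, and that $m_{po}$ carries $\tau^{-1}$. Consistent guesses are exactly the expansions of the framed heap, and the original automaton is run on the guessed types. Note that initial states display the guessed unary predicates.

(3) The *word* of $o$ is $\mathrm{tp}(o)\,\mathrm{tp}(o,p_1)\cdots\mathrm{tp}(o,p_n)$. We show by induction on $\Phi$ that a finite word automaton can decide from this word whether $\Phi$ holds at $o$.

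Atomic formulas depend on the first letter only. In $\mathsf{card}^{\ge k}R$, the formula $R$ contains no $\mathsf{card}$. Its truth at $(o,o)$ or at $(o,p_j)$ therefore depends only on the corresponding letter, and the automaton counts up to $k$. Regular languages are closed under the Boolean operations.

For $\Phi_1\circledast\Phi_2$, the automaton guesses a split of the first letter. For each further letter, it guesses a split that agrees with the first one on the atoms that mention only $o$. It runs the automata for $\Phi_1$ and $\Phi_2$ on the two resulting words. Every split of the heap gives such a guess. Distinct letters share no other atoms, so every such guess extends to a split of the heap.

A finite word automaton of this kind is a heap automaton over a finite domain that ignores its messages.

(4) All states of $o$, and all messages sent by $o$, equal one guessed value. The relations $I_\alpha$ and $\Delta_\tau$ check the distinguished symbols against these values. ∎

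**Lemma 12.** *If $\mathcal C$ is regular, so is $\mathcal C^+$.*

*Proof.* Forget $P$ and $N$ as in the proof of Lemma 11(2). We obtain an automaton $\mathcal M$ over a domain $D$, and invariant sets $D_P,D_N\subseteq D$, with the following property. The pairs

$$\bigl(\{o\mid q_{o,0}\in D_P\},\ \{o\mid q_{o,0}\in D_N\}\bigr)$$

that arise from runs of $\mathcal M$ on $e$ are exactly the pairs $(P,N)$ with $(e,P,N)\in\mathcal C$.

Define $\mathcal M^+$ over $D^+$ by requiring the relations of $\mathcal M$ to hold at every $t\in T$. Impose two more conditions on the initial state $g$ of an object $o$:

- (a) in the profile of $g$, every orbit contained in $D_N$ is strictly preceded by an orbit contained in $D_P$;
- (b) if $o\in Y$, then some orbit in the profile of $g$ is contained in $D_P$.

All these requirements are conditions on profiles. They are therefore invariant and computable.

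A run over $D^+$ uses finitely many maps, and these are constant on the cells of some partition $T_1>\dots>T_m$. If the pointwise requirements hold, the values on $T_i$ form a run of $\mathcal M$, with an associated pair $(P_i,N_i)$. Conversely, any $m\ge1$ runs of $\mathcal M$ can be combined in this way, using any partition into $m$ cells.

By Lemma 9, the profile of the initial state of $o$ lists the orbits of its $m$ component states in order of first occurrence. Condition (a) thus holds exactly when $o\in N_i$ implies $o\in P_j$ for some $j<i$. Condition (b) holds exactly when $o\in Y$ implies $o\in P_j$ for some $j$. So $\mathcal M^+$ accepts $\mathcal C^+$. ∎

**Proposition 13.** *For positive $F$, the class $\mathcal C_F$ is effectively regular.*

*Proof.* Push negations inward, using the duals $\vee$, $\nu$ and $\langle\!\langle\cdot\rangle\!\rangle$, and stopping at subformulas of depth one. By positivity, no negation reaches a deep spatial conjunction.

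In a formula $\mathsf{card}^{\ge k}R$ or its negation, replace each maximal object subformula $F'$ of $R$ by a placeholder. If $F'$ occurs positively, use a fresh predicate $Z$ with argument $F'$. Otherwise use $\neg Z$ with argument $\neg F'$. Then continue inside the arguments. We obtain an equivalent formula in the grammar

$$F::=\Phi(F_1,\dots,F_n)\mid[[F]]\mid\langle\!\langle F\rangle\!\rangle\mid\nu X.F\mid\mu X.F\mid F\circledast F.$$

Here $n\ge0$, the formula $\Phi(Z_1,\dots,Z_n)$ has depth one and is monotone in the $Z_i$, and $Z_i$ is interpreted as the set defined by $F_i$. Bodies of fixpoints remain monotone in their variables.

We proceed by induction on this grammar, treating free recursion variables as predicates. We use Lemma 11(1–3) without further mention.

*Case $\Phi(F_1,\dots,F_n)$.* By monotonicity, the required inclusion holds if and only if there are sets $Z_i\subseteq\lVert F_i\rVert_e$ such that every object satisfies $Y\Rightarrow\Phi(Z_1,\dots,Z_n)$.

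*Case $[[F]]$.* Guess sets $Z\subseteq\lVert F\rVert_e$ and $B$. Require every object to satisfy $(Y\Rightarrow B)\wedge(B\Rightarrow[B])$, where $[B]$ ranges over all links. Frames are connected, so this forces $B=O$ if $Y\ne\emptyset$. If $Y=\emptyset$, it allows $B=\emptyset$. Finally, require $B\Rightarrow Z$.

*Case $\langle\!\langle F\rangle\!\rangle$.* Guess $Z$ and $B$ in the same way. By Lemma 11(4), guess a rational rank for each object, and a symbol $\mathit{down}$ that holds along the links on which the rank decreases. In place of $B\Rightarrow Z$, require $B\Rightarrow Z\vee\langle\mathit{down}\rangle\mathsf{true}$. If $B=O$, an object of least rank must lie in $Z$. Conversely, if $Z\ne\emptyset$, the distance from $Z$ in the frame is a suitable rank.

*Case $\nu X.F$.* Guess a set $X$ with $Y\subseteq X\subseteq\lVert F\rVert_{(e,X)}$. This is correct because the greatest fixpoint is the greatest post-fixpoint.

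*Case $\mu X.F$.* The class $\mathcal C$ of those $(e,P,N)$ with $P\subseteq\lVert F\rVert_{e[X:=N]}$ is regular by induction. In any sequence as in Lemma 12, every $P_i$ is contained in the least fixpoint, by monotonicity and induction on $i$. Conversely, the finitely many stages of the fixpoint iteration form such a sequence, with $N_1=\emptyset$ and $N_{i+1}=P_i$. Hence $\mathcal C_{\mu X.F}=\mathcal C^+$.

*Case $F_1\circledast F_2$.* Introduce two copies of each splittable symbol. That the copies partition the original relation is a depth-one condition at each object. So the class

$$\mathcal C=\{(e,P,\emptyset)\mid P\subseteq\lVert F_1\rVert_{e_1}\cap\lVert F_2\rVert_{e_2}\text{ for some split }e_1,e_2\text{ of }e\}$$

is regular. For each $e$, the sets $P$ that qualify include $\emptyset$, and their union is $\lVert F_1\circledast F_2\rVert_e$. Hence $\mathcal C_{F_1\circledast F_2}=\mathcal C^+$. ∎

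**Lemma 16.** *A $G_x$-invariant functional $\varphi$ on an invariant subspace $W$ has a $G_x$-invariant extension to $V$.*

*Proof.* Let $\pi(w)$ be the vector of sums of the entries of $w$ over the $G_x$-orbits of rows. It suffices to show that $\pi(w)=0$ implies $\varphi(w)=0$ for $w\in W$. Indeed, $\varphi$ then factors through $\pi$, and any linear extension of the factor defines $y$.

Suppose that $\pi(w)=0$ and $\varphi(w)\ne0$. Scale $w$ so that its entries are integers, and then scale $\varphi$ so that $\varphi(w)=1/2$. Let $Z$ be the set of maps $\chi:\mathit{Row}\to\mathbb R/\mathbb Z$ such that

$$\sum_\rho u(\rho)\chi(\rho)=\varphi(u)\bmod 1\qquad\text{for every }u\in W\text{ with integer entries}.$$

The set $Z$ is nonempty, since we can extend $\varphi$ to a $\mathbb Q$-linear map on $V$ and reduce its values on rows modulo 1. It is a closed subset of the compact space $(\mathbb R/\mathbb Z)^{\mathit{Row}}$, and it is $G_x$-invariant. The action is continuous because stabilizers of rows are open.

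By Fact 7(3), some $\chi\in Z$ is fixed by $G_x$, and so is constant on $G_x$-orbits. From $\pi(w)=0$ we get $\sum_\rho w(\rho)\chi(\rho)=0$. The definition of $Z$ makes this sum $1/2$, a contradiction. ∎

**Theorem 17.** *Certificates characterize the dead columns, and the set of dead columns is computable.*

*Proof.* *Soundness.* Let $(\preceq,U)$ be a certificate, and suppose that a solution $v$ is positive on some column of $U$. Choose a $\preceq$-greatest column $x$ among the finitely many on which $v$ is positive. Then $x\in U$, since $U$ is upward closed. By (1),

$$0=y_x\Bigl(\sum_zv(z)a(z)\Bigr)\ge v(x)\,y_x(a(x))>0,$$

a contradiction.

*Completeness.* Let $U$ be the set of dead columns, which is invariant. Let $Z$ be the set of all $H\subseteq V$ such that:

- (i) $H$ is closed under addition and under multiplication by nonnegative rationals;
- (ii) for every $w\in V$, either $w\in H$ or $-w\in H$;
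- (iii) $a(x)\in H$ for every column $x$, and $-a(x)\notin H$ for every $x\in U$.

These conditions define a closed invariant subset of the compact space $\{0,1\}^V$.

We show that $Z$ is nonempty. Let $C_0$ be a finite set of columns. If $x\in C_0$ is dead, then $-a(x)$ is not in the cone generated by $a(C_0)$. By the classical Farkas lemma, some linear functional is nonnegative on $a(C_0)$ and positive on $a(x)$. Let $\lambda$ be the sum of these functionals over the dead columns of $C_0$. The set $\{w\mid\lambda(w)\ge0\}$ satisfies (i), (ii), and the instances of (iii) for $C_0$. By compactness, $Z\ne\emptyset$.

Stabilizers of vectors are open, so $G$ acts continuously on $Z$. Fix a $G$-invariant $H\in Z$, and write $w\le w'$ for $w'-w\in H$. This is an invariant total preorder on $V$, compatible with addition and nonnegative scaling. Dead columns satisfy $a(x)>0$. Live columns satisfy $0\le a(x)\le0$, because for them $-a(x)$ is a nonnegative combination of columns.

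Define

$$z\preceq x\iff a(z)\le n\,a(x)\text{ for some integer }n\ge1.$$

This is an invariant total preorder on $\mathit{Col}$. If $z\preceq x$ and $x$ is live, then $a(z)\le0$, so $z$ is live. Thus $U$ is upward closed.

Fix $x\in U$, and consider the subspace

$$W=\{w\in V\mid -n\,a(x)\le w\le n\,a(x)\text{ for some }n\ge1\}.$$

Since $a(x)>0$, each $w\in W$ determines a unique real number $\varphi(w)$ such that $q\,a(x)\le w$ for all rational $q<\varphi(w)$, and $w\le q\,a(x)$ for all rational $q>\varphi(w)$. Adding and scaling these inequalities shows that $\varphi$ is $\mathbb Q$-linear. The group $G_x$ fixes $H$ and $a(x)$, so it preserves $W$ and $\varphi$.

If $z\preceq x$, then $a(z)\in W$. If $z\prec x$, then $0\le n\,a(z)\le a(x)$ for all $n$, so $\varphi(a(z))=0$. If $z\preceq x\preceq z$, then $a(x)\le n\,a(z)$ for some $n$, so $\varphi(a(z))\ge1/n$. Lemma 16 now gives a function $y_x$ satisfying (1). Hence $(\preceq,U)$ is a certificate.

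*Computability.* There are finitely many invariant pairs $(\preceq,U)$. The presentation lets us list those in which $\preceq$ is a total preorder and $U$ is upward closed.

The existence of $y_x$ depends only on the orbit of $x$. For a given orbit, (1) is a finite system of linear equations and strict inequalities with integer coefficients. It has one unknown for each $G_x$-orbit of rows, and one constraint for each $G_x$-orbit of columns $z\preceq x$. These orbits correspond to $G$-orbits of pairs $(x,\rho)$ and $(x,z)$, so the system can be computed. Ordinary linear programming decides it. The dead columns are the union of the sets $U$ of all certificates. ∎

**Proposition 18.** *An automaton is nonempty if and only if some $\mathit{start}$ column is live.*

*Proof.* ($\Rightarrow$) Take a run, and give the state $q_{o,j}$ the time stamp $j$. Each object contributes one $\mathit{start}$ column, one $\mathit{step}$ column for each of its transitions, and one $\mathit{stop}$ column. Each link contributes one $\mathit{link}$ column, for either of its orientations. The vectors of these columns sum to zero.

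($\Leftarrow$) Take a solution that is positive on a $\mathit{start}$ column, and scale it to an integer solution. The $S$-rows say that the $\mathit{step}$ columns form an integer flow from the $\mathit{start}$ columns to the $\mathit{stop}$ columns. Time stamps increase along steps, so the flow has no cycles and decomposes into paths from starts to stops. There is at least one such path.

Create one object for each path. Its type is the type $\alpha$ that is constant along the path. Call the steps of the path, in order, the *ports* of the object. The $M$-rows say that all ports can be arranged in pairs $b_1,\dots,b_s$, so that a port with data $(\tau,m,m')$ is paired with a port with data $(\tau^{-1},m',m)$.

The resulting multigraph may have loops and parallel links. To remove them, replace each object $o$ by copies $(o,i)$ for $i\in\mathbb Z/(2s+1)$. Orient each pair $b_j$ arbitrarily. If it leads from a port of $o$ to a port of $p$, then for every $i$ join that port of $(o,i)$ to that port of $(p,i+j)$. The residues $\pm1,\dots,\pm s$ are nonzero and distinct. Hence the ports of each copy lead to distinct objects, none of which is the copy itself.

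Give each copy its type $\alpha$ and each link its type $\tau$, and let no relation hold between distinct unlinked objects. These assignments are consistent, because $\tau$ and $\tau^{-1}$ agree with the types of the two ends. The states and messages on the paths satisfy Definition 10. Every connected component is therefore an accepted framed heap. ∎

**Theorem 2.** *Finite satisfiability of positive formulas is decidable, and it is Tower-complete when the domain has an elementary-time presentation.*

*Proof.* Let $F$ be positive. Then $\langle\!\langle F\rangle\!\rangle$ is positive too. Intersect $\mathcal C_{\langle\!\langle F\rangle\!\rangle}$ with two further classes. The first requires $Y=O$. The second is the class of Lemma 11(4) for the data tests of $F$, over the domain of attribute tuples. The intersection is regular.

Every heap can be placed on a complete frame, and the guards ensure that binary tests matter only on equal or linked pairs. So the intersection is nonempty exactly when $F$ is finitely satisfiable. Proposition 18 and Theorem 17 decide this.

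For the upper bound, the automaton is obtained by polynomially many applications of Lemmas 11 and 12 and of operations on finite word automata. Each application increases the size of the automaton, and the running time of the presentation of its domain, by at most a fixed elementary function. Here we use the fact that the presentation of $D^+$ on $n$-tuples calls the presentation of $D$ only on $n$-tuples.

The columns and rows of Figure 2 have bounded length. The algorithm of Theorem 17 therefore inspects only tuples of bounded length, and adds one more elementary function. The total time is bounded by a tower of exponentials of polynomial height. Hardness is Proposition 19. ∎

**Proposition 19.** *Finite satisfiability of positive formulas is Tower-hard.*

*Proof.* Satisfiability of first-order sentences over nonempty finite words, with the order $\le$ and one letter predicate $A$, is Tower-hard [7, 8]. Take such a sentence in prenex form, with distinct variables $x_1,\dots,x_k$. We use a field $f$ and predicates $A,M_1,\dots,M_k$, and define

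$$
\begin{array}{rcl}
\mathit{Word}&\equiv&[[\,\mathsf{card}^{\le1}f\wedge\mathsf{card}^{\le1}{\sim}f\wedge(\mu X.[f\Rightarrow X])\wedge M_1\wedge\dots\wedge M_k\,]],\\[2pt]
\mathit{Only}_i&\equiv&[[\,\mathsf{card}^{=0}f\wedge\neg A\wedge\bigwedge_{j\ne i}\neg M_j\,]],\\[2pt]
\mathit{Here}_i&\equiv&M_i\wedge\neg\langle f\rangle\langle f^*\rangle M_i\wedge\neg\langle{\sim}f\rangle\langle({\sim}f)^*\rangle M_i.
\end{array}
$$

Let $\Diamond F\equiv\langle(f\vee{\sim}f)^*\rangle F$ and $\Box F\equiv\neg\Diamond\neg F$. The formula $\mathit{Word}$ says that the heap is a disjoint union of paths and that every object carries every mark $M_i$. The operators $\Diamond$ and $\Box$ range over the path of the current object.

The translation $\psi\mapsto\hat\psi$ commutes with Boolean operations, and is otherwise given by

$$
\begin{array}{ll}
A(x_i)\mapsto\Diamond(M_i\wedge A),&
\exists x_i.\psi\mapsto\Diamond(\mathit{Only}_i\circledast(\mathit{Here}_i\wedge\hat\psi)),\\[2pt]
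x_i\le x_j\mapsto\Diamond(M_i\wedge\langle f^*\rangle M_j),\qquad&
\forall x_i.\psi\mapsto\Box(\mathit{Only}_i\circledast(\mathit{Here}_i\wedge\hat\psi)).
\end{array}
$$

The conjunct $\mathit{Only}_i$ ensures that the second part of the split loses nothing except marks $M_i$. So when the quantifier for $x_i$ is reached, $M_i$ still holds everywhere. The conjunct $\mathit{Here}_i$ then forces the current object to be the only one on its path that keeps $M_i$, and such a split always exists.

By induction, $\hat\psi$ holds at an object exactly when $\psi$ holds in the word of its path, with each free variable $x_i$ at the position marked $M_i$. The conjunction of $\mathit{Word}$ with the translated sentence is positive, has polynomial size, and is finitely satisfiable if and only if the sentence is satisfiable. ∎

**Theorem 20.** *One negative spatial conjunction, or one uniqueness assertion, gives undecidability.*

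*Proof.* It is undecidable whether a finite set of Wang tiles admits a doubly periodic tiling [9]. Take fields $h,v$ and one predicate for each tile. A guarded formula $\mathit{Tile}$, without $\mu$ or $\circledast$, can state the following:

- each object has exactly one incoming and one outgoing edge for each of $h$ and $v$, so that both are permutations;
- $v$ has no loops;
- each object has exactly one tile, and tiles match along $h$ and $v$.

If $h$ and $v$ commute in a finite model of $\mathit{Tile}$, then the tiles of the objects $h^iv^j(o)$ form a doubly periodic tiling. Conversely, such a tiling gives a model on a torus with both sides at least 2. It remains to enforce commutation.

(1) Conjoin $\mathit{Tile}$ with

$$[[\,\neg\bigl((\langle v\rangle\langle h\rangle\mathsf{true}\wedge\langle h\rangle\langle v\rangle\neg\langle{\sim}h\rangle\mathsf{true})\circledast\mathsf{true}\bigr)\,]].$$

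The spatial conjunction holds at $o$ exactly when the $h$-edge entering $v(h(o))$ can be removed while the $h$-edges leaving $o$ and $v(o)$ are kept. This is possible if and only if $v(h(o))$ differs from both $h(o)$ and $h(v(o))$. The first inequality always holds, because $v$ has no loops. So the displayed formula says that $h$ and $v$ commute.

(2) Let exactly one object satisfy $\mathit{Spy}$, and take a further field $s$. Conjoin $\mathit{Tile}$ with

$$[[\,\bigl(\langle h\rangle\langle v\rangle\langle s\rangle\mathit{Spy}\wedge\langle v\rangle\langle h\rangle\langle s\rangle(\mathit{Spy}\wedge\mathsf{card}^{=1}{\sim}s)\bigr)\circledast\mathsf{true}\,]].$$

In the first part of a split that witnesses the conjunction at $o$, both $v(h(o))$ and $h(v(o))$ have an $s$-edge to the spy. The spy has only one incoming $s$-edge in that part, so the two objects coincide.

Conversely, on a tiled torus, choose any object as the spy and give every object an $s$-edge to it. At $o$, let the first part keep everything except the $s$-edges that leave objects other than $v(h(o))$. This split witnesses the conjunction. ∎
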